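# WHICH SPEND–CAP PAIRS LEAVE A UNIVERSAL PRIVACY RESIDUAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A universal residual is one experiment that dominates exactly the requests still admissible after a given spend under a given cap. Recent work shows that a spend has one at every cap if and only if it has at most one finite privacy-loss value. For all other spends, this does not say which caps fail. We decide the question for every spend and every cap. An explicit formula gives one candidate, and a universal residual exists exactly when that candidate is feasible. It follows that a spend with several loss values fails at every nontrivial cap with room for a $(0,\eta)$-DP release, and that only two-output caps work for all spends. A residual that is complete up to a constant factor exists uniformly over caps if and only if the spend has finitely many loss values. We also determine which spends admit an obstruction made of bounded requests; some spends with a smooth positive loss density do not. Finally, we classify all composition semigroups, and show that a Gaussian spend under a larger Gaussian cap has no residual within any constant factor.

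## 1 INTRODUCTION

A curator who has used part of a privacy budget would like to summarize the remainder by one guarantee. Model the spend $C$, the cap $B$ and the next request $R$ as binary experiments, compared in the Blackwell order. An experiment $R^\star$ is a *universal residual* if

$$C\otimes R\preceq_{\mathrm B}B\quad\Longleftrightarrow\quad R\preceq_{\mathrm B}R^\star\qquad\text{for every }R.$$

Anonymous (2027, Thm. 1) proves that $C$ has a universal residual at all caps above it exactly when its privacy loss has at most one finite value. Randomized response, Laplace noise and Gaussian noise all fall outside this class, and for them the theorem supplies one specially constructed failing cap. A curator, however, works under a cap that has already been chosen.

Our main result classifies all pairs $(C,B)$, with no assumption on either experiment (Theorem 1). Feasibility bounds weighted averages of the request's profile. We discard everything except the bounds that these averages impose on single values. If a universal residual exists, it is the convex envelope of those bounds. The reason is that wherever a feasible profile bends strictly below its bound, a raised supporting line gives a feasible request that it excludes.

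The formula upgrades failure at one cap to failure on an explicit open dense set of caps (Theorem 4), and it gives the dual classification of caps (Theorem 5). It also leads to a quantitative form of the all-cap theorem: with $m\ge2$ loss values, the worst-case loss factor of a single residual lies between $2$ and $m$, and it is infinite when $m$ is (Theorem 6).

We then answer the closing question of Anonymous (2027), on extending their bounded-request obstruction to continuous loss laws (Theorem 7). Their semigroup theorem extends without its support and continuity hypotheses (Theorem 9), and their Gaussian example becomes a classification of all caps above a Gaussian spend (Theorems 10 and 11).

## 2 Related Work

Anonymous (2027) is the closest work and the source of the problem. Besides the all-cap theorem, it constructs bounded obstructions for finite-support spends, treats weakly continuous finite-support semigroups, and proves nonexistence at the pair $(G_1,G_{\sqrt2})$. We reuse two of its ideas: a residual at a product cap must equal the remaining factor, and averaging profiles does not commute with taking their maximum.

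The second idea goes back to work on privacy filters. Regehr et al. (2026) construct suprema of privacy-loss distributions and characterize the query families whose natural filter is valid at every budget. They also show that this filter can fail under a Gaussian budget. Tran et al. (2026, Thm. 3.2) show that choosing a second request adaptively from a family costs exactly as much as the family's supremum. Theorem 1 therefore also decides, pair by pair, whether one more unrestricted request can safely be chosen adaptively.

Product caps are related to catalysis. Daftuar & Klimesh (2001) show that every nonuniform probability vector catalyzes some majorization. Duan et al. (2004, Thm. 1) give a sufficient and nearly necessary condition for a fixed catalyst to help reach a fixed target, and Feng et al. (2004, Thm. 4) give an exact condition for probabilistic conversions. These finite-dimensional conditions compare ratios of entries and are precursors of the gap condition in Corollary 3. Mu et al. (2021) study Blackwell comparisons in which the auxiliary experiment can be chosen. The link between extreme elements of inequality systems and complementarity, visible in Theorem 1(b), is classical for polyhedra (Cottle & Veinott, 1972).

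## 3 Feasible Requests and Excess Profiles

A binary experiment $E=(P,Q)$ has privacy loss $L_E=\log(dP/dQ)\in[-\infty,\infty]$. We identify Blackwell-equivalent experiments. The identity $\mathrm I$ has equal laws, and complete reveal $\top$ has mutually singular laws. A request $R$ is *feasible* if $C\otimes R\preceq_{\mathrm B}B$. We always assume $C\preceq_{\mathrm B}B$, since otherwise nothing is feasible.

Let $\mu_E$ be the law of $L_E$ under $P$, restricted to $\mathbb R$. The measures arising in this way are those with

$$\mu_E(\mathbb R)\le1,\qquad\int e^{-c}\,\mu_E(dc)\le1.\tag{1}$$

The closed support $K_E\subseteq\mathbb R$ of $\mu_E$ is the set of *finite loss values*. We call $E$ *regular* if $K_E\neq\emptyset$, that is, if $E\ne\top$. Let $\ell_E^-\le0\le\ell_E^+$ be the essential infimum and supremum of $L_E$ under $P+Q$. Each adds under composition, and $E$ is *bounded* if both are finite.

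### 3.1 Profiles and composition

The profile of $E$ is $h_E(x)=\int(dP-x\,dQ)_+$ for $x>0$. We use three standard facts (Blackwell, 1953; Zhu et al., 2022).

- The Blackwell order is the pointwise order of profiles.
- Profiles are exactly the convex functions between $h_{\mathrm I}(x)=(1-x)_+$ and $1$. In particular, they tend to $1$ at zero, have slopes in $[-1,0]$, and are closed under pointwise suprema.
- The measure $h_E''$ is the $Q$-law of $e^{L_E}$ on $(0,\infty)$, so its support is $e^{K_E}$.

The *excess profile* is $g_E=h_E-h_{\mathrm I}$. It equals $h_E(x)$ for $x\ge1$ and $\int(x\,dQ-dP)_+$ for $x\le1$. Hence it is largest at $x=1$, satisfies $0\le g_E(x)\le\min(1,x)$, and

$$g_E(e^r)>0\quad\Longleftrightarrow\quad\ell_E^-<r<\ell_E^+.\tag{2}$$

Fix the spend and the cap, and write

$$\mu=\mu_C,\qquad\Delta=h_B-h_C\ge0,\qquad Tf(x)=\int f(xe^{-c})\,\mu(dc).$$

Conditioning on $L_C$ gives $h_{C\otimes R}=1-\mu(\mathbb R)+Th_R$. Subtracting the case $R=\mathrm I$ gives $h_{C\otimes R}-h_C=Tg_R$, so

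$$R\text{ is feasible}\quad\Longleftrightarrow\quad Tg_R\le\Delta.\tag{3}$$

For $-\infty\le\alpha<0<\beta\le\infty$, let $D[\alpha,\beta]$ be the two-output experiment with losses $\alpha$ and $\beta$. Put $D[\alpha,\beta]=\mathrm I$ if $\alpha=0$ or $\beta=0$. Its profile is affine on $(e^\alpha,e^\beta)$ and equals $h_{\mathrm I}$ elsewhere, so convexity gives

$$R\preceq_{\mathrm B}D[\alpha,\beta]\quad\Longleftrightarrow\quad\alpha\le\ell_R^-\ \text{ and }\ \ell_R^+\le\beta.\tag{4}$$

The *thinning* $\lambda\cdot R$ runs $R$ with probability $\lambda$ and otherwise outputs an erasure symbol. Its excess profile is $\lambda g_R$. We write $E_\eta=\eta\cdot\top$, whose excess profile is $\eta\min(1,x)$. The experiment representing $(\varepsilon,\delta)$-DP is $D[-\varepsilon,\varepsilon]\otimes E_\delta$ (Kairouz et al., 2015).

## 4 Existence at a Given Cap

Let $N_w(t)=(t-w,t+w)$. For $r\in\mathbb R$, define the *local allowance* $u(r)\in[0,\infty]$ by

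$$u_w(r)=\inf_{t}\frac{\Delta(e^{r+t})}{\mu(N_w(t))},\qquad u(r)=\lim_{w\downarrow0}u_w(r).$$

Infima of this kind run over $t$ with positive denominator, and $\inf\emptyset=\infty$. The limit exists because $u_w$ increases as $w$ decreases.

Let $R^\circ$ be the experiment whose profile is the greatest convex function below $\min\{1,\,h_{\mathrm I}(x)+u(\log x)\}$. By construction,

$$R\preceq_{\mathrm B}R^\circ\quad\Longleftrightarrow\quad g_R(e^r)\le u(r)\ \text{ for all }r.\tag{5}$$

**Theorem 1** (Pairwise residual existence)**.** *Let $C\preceq_{\mathrm B}B$ be arbitrary binary experiments.*

*(a) Every feasible request is dominated by $R^\circ$.*

*(b) A feasible $R$ is universal if and only if $g_R(e^r)=u(r)$ for every $r\in K_R$. Otherwise it fails to dominate some feasible bounded two-output request.*

*(c) A universal residual exists if and only if $C\otimes R^\circ\preceq_{\mathrm B}B$, and it then equals $R^\circ$.*

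The candidate is read directly from the spend's loss law and the cap's profile, with no optimization over requests. It can be much larger than the supremum of the feasible set: for a Gaussian spend under a larger Gaussian cap it is $\top$. Part (c) says that it loses nothing whenever a universal residual exists.

For the mechanism, suppose that $h_R$ bends at $e^r$ and $g_R(e^r)<k<u(r)$. For a small interval $U$ around $e^r$, the spike $k\mathbf 1_U$ satisfies the linear constraint in (3), and so does $(1-\epsilon)g_R+\epsilon k\mathbf 1_U$. This mixture is not an excess profile. However, the bend leaves enough room to fit a slightly raised supporting line of $h_R$ within it. That line is a feasible request which $R$ does not dominate. Appendix A.1 gives the proof.

If $\mu=p\delta_c$ with $p>0$, then $u(r)=\Delta(e^{r+c})/p$, so (5) coincides with (3) and $R^\circ$ is feasible. If $\mu=0$, then $B=R^\circ=\top$. This recovers the positive half of the all-cap theorem.

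### 4.1 Product caps and compact loss supports

Theorem 1 identifies every experiment that can occur as a residual of a given spend.

**Corollary 2.** *For a regular spend $C$ and any $R$, the following are equivalent.*

*(i) $R$ is the universal residual at some cap.*

*(ii) The cap $C\otimes R$ has a universal residual.*

*(iii) For all $r\in K_R$ and $w>0$,*

$$\iota_w(r):=\inf_t\frac1{\mu(N_w(t))}\int_{|c-t|\ge w}g_R(e^{r+t-c})\,\mu(dc)=0.$$

*The residual in (ii) is necessarily $R$.*

For compact loss support, the limits can be evaluated.

**Corollary 3.** *Suppose $K_C$ is nonempty and compact. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$,*

$$u(r)=\min_{c\in K_C}\frac{\Delta(e^{r+c})}{\mu(\{c\})}.$$

*A feasible $R$ is universal if and only if, for every $r\in K_R$, some $c\in K_C$ satisfies*

$$h_{C\otimes R}(e^{r+c})=h_B(e^{r+c}),\qquad r+c-c'\notin(\ell_R^-,\ell_R^+)\ \text{ for all }c'\in K_C\setminus\{c\}.\tag{6}$$

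At a product cap the equality in (6) is automatic, so existence depends on the loss values and not on their probabilities. For example, let $C$ have two finite losses at distance $d$, and let $R$ have losses $-s,0,s$. Then $C\otimes R$ has a universal residual exactly when $s\le d$. The rational obstruction of Anonymous (2027, Sec. 5.2) is the case $d=\log4$, $s=\log5$.

### 4.2 Caps with slack and caps for every spend

Say that the pair $(C,B)$ has *slack* if $E_\eta$ is feasible for some $\eta>0$.

**Theorem 4** (Caps with slack)**.** *If $(C,B)$ has slack and $B\ne\top$, then a universal residual exists if and only if $|K_C|=1$. For regular $C$, these caps are open and dense among all caps above $C$ in the metric $\sup_x|h_B(x)-h_{B'}(x)|/\min(1,x)$.*

Any one such cap therefore decides the all-cap property, and the negative half of the all-cap theorem follows by taking $B=C\otimes E_{1/2}$. As another instance, an $(\varepsilon,\delta')$-DP spend with at least two finite loss values has no universal residual under any $(\varepsilon,\delta)$-DP cap with $\delta'<\delta<1$.

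Exchanging the quantifiers singles out pure DP and its asymmetric variants.

**Theorem 5** (All-spend residual existence)**.** *A cap $B$ has a universal residual for every spend $C\preceq_{\mathrm B}B$ if and only if $B=D[\alpha,\beta]$ for some $-\infty\le\alpha\le0\le\beta\le\infty$.*

## 5 Approximate Universal Residuals

When no exact residual exists, one may ask for a safe residual whose excess profile is within a constant factor of every feasible one. For $\lambda\in[0,1]$, a *$\lambda$-residual* is a feasible $R^\star$ with $\lambda\cdot R\preceq_{\mathrm B}R^\star$ for every feasible $R$. Thus a $1$-residual is universal. Let $\lambda(C)$ be the supremum of those $\lambda$ for which every cap above $C$ has a $\lambda$-residual.

**Theorem 6** (Quantitative all-cap classification)**.** *Let $m=|K_C|$. Then*

$$\lambda(C)=1\ \text{ if }m\le1,\qquad\frac1m\le\lambda(C)\le\frac12\ \text{ if }2\le m<\infty,\qquad\lambda(C)=0\ \text{ if }m=\infty.$$

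*For each finite $m\geq 1$, the infimum of $\lambda(C)$ over spends with $m$ finite loss values is $1/m$.*

The lower bound is achieved by the explicit residual $\frac1m\cdot R^\circ$. For the upper bounds, we construct requests whose costs at one threshold come from nearly disjoint parts of the spend's loss law. A common residual must pay for all these parts together (Appendix A.5). For a randomized-response spend, the factor is exactly $1/2$.

## 6 Bounded Obstructions for Arbitrary Spends

By Corollary 2 and Theorem 4, composition with a regular spend reflects the Blackwell order exactly when $|K_C|=1$. The witness $E_{1/2}$ is unbounded, however. Whether bounded witnesses exist depends on a finer property.

Call $\mu$ *spread* if there are $0<w<W<\infty$ and $\kappa>0$ such that

$$\mu\{c:w\le|c-t|\le W\}\ \ge\ \kappa\,\mu(N_w(t))\qquad\text{for all }t\in\mathbb R.\tag{7}$$

**Theorem 7** (Bounded-request classification)**.** *Let $C$ be regular. There are bounded requests with*

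$$R_1\not\preceq_{\mathrm B}R_2,\qquad C\otimes R_1\preceq_{\mathrm B}C\otimes R_2$$

*if and only if $\mu$ is spread. In that case they can be chosen incomparable, with two and three outputs respectively, and $C\otimes R_2$ has no universal residual. If $\mu$ is not spread, every bounded $R$ is the universal residual at $C\otimes R$.*

A bounded request interacts with only a bounded window of the loss law at each threshold. If some windows look arbitrarily close to a point mass, the spend treats bounded requests as a one-value spend would.

**Proposition 8.** *A loss measure with at least two support points is spread in each of the following cases.*

*(a) Outside some interval $[-N,N]$ it has a density, possibly zero, that is nonincreasing in $|c|$ on each tail.*

*(b) It has a spread convolution factor.*

*(c) Its normalization is infinitely divisible.*

*On the other hand, some spend with mutually absolutely continuous laws and a smooth, everywhere positive loss density has a loss measure that is not spread.*

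The bounded obstruction thus extends to every regular composition containing a nontrivial Gaussian, Laplace or randomized-response factor. It does not extend to all continuous loss laws.

## 7 Parameter Subtraction in Arbitrary Semigroups

A tensor semigroup is a family $\{C_t\}_{t\ge0}$ with $C_0=\mathrm I$ and $C_s\otimes C_t=C_{s+t}$. Anonymous (2027, Thm. 4) shows that parameter subtraction is exact under weak continuity and finite loss support. The next theorem assumes neither.

**Theorem 9** (Semigroup dichotomy)**.** *For a tensor semigroup of regular experiments, exactly one of the following holds.*

*(a) Every $C_t$ has one finite loss value, and $C_{t-s}$ is the universal residual of $(C_s,C_t)$ for all $0\le s\le t$.*

*(b) No pair $(C_s,C_t)$ with $0<s<t$ has a universal residual.*

Outside case (a), the normalized loss laws are nondegenerate and infinitely divisible. The spend is then spread, while $C_{t-s}$ has loss values far from both ends of its range. Together these violate Corollary 2(iii), as Appendix A.7 shows.

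## 8 Gaussian Admission at Every Cap

The Gaussian experiment $G_\sigma$, $\sigma>0$, has loss law $N(\sigma^2/2,\sigma^2)$, and $\sigma^2$ adds under composition (Dong et al., 2022). For $C=G_\sigma\preceq_{\mathrm B}B$, define the tail exponents $\alpha\in[-\infty,0]$ and $\beta\in[0,\infty]$ by

$$\alpha=-\liminf_{t\to-\infty}\frac{\sigma^2}{|t|}\log\frac{g_B(e^t)}{g_C(e^t)},\qquad\beta=\liminf_{t\to\infty}\frac{\sigma^2}{t}\log\frac{g_B(e^t)}{g_C(e^t)}.$$

**Theorem 10** (Gaussian spends)**.** *If $h_B(x)=h_{G_\sigma}(x)$ for some $x>0$, the universal residual is $\mathrm I$. Otherwise $R^\circ=D[\alpha,\beta]$, so a universal residual exists if and only if $G_\sigma\otimes D[\alpha,\beta]\preceq_{\mathrm B}B$. As the cap varies, the universal residuals of $G_\sigma$ are exactly the experiments with at most two outputs.*

For $B=G_\nu$ with $\nu>\sigma$, both exponents are infinite and $R^\circ=\top$ is infeasible. The failure survives every constant-factor relaxation.

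**Theorem 11** (Gaussian pairs)**.** *Let $0<\sigma<\nu$ and $\rho=\sqrt{\nu^2-\sigma^2}$. There is $\kappa>0$ such that, for every $r\ge1$, some bounded two-output request $R$ satisfies*

$$G_\sigma\otimes R\preceq_{\mathrm B}G_\nu,\qquad h_R(e^r)\ge\kappa\,r\,h_{G_\rho}(e^r).$$

*The pair $(G_\sigma,G_\nu)$ has no $\lambda$-residual for any $\lambda>0$.*

In DP terms, the one-sided $\delta$ allowed by the Gaussian residual at a large level $\varepsilon$ is smaller than a feasible one by a factor of order at least $\varepsilon$.

## 9 Conclusion

Whether a spend and a cap leave a universal residual is decided by testing one explicit experiment. For spends with several loss values, the answer is negative at every nontrivial cap with slack. Finitely many loss values still permit a constant-factor residual at all caps, and infinitely many do not. All statements concern one further request, ranging over all ordered binary experiments. Restricted request families are not covered, and we have only bounded $\lambda(C)$ when $3\le m<\infty$.

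**Reproducibility.** Appendix A proves every result. No step relies on numerical computation.

## A Complete Proofs

### A.1 Proof of Theorem 1

**Lemma 12.** *If $h_{R'}\le h_R$ on $e^{K_R}$, then $R'\preceq_{\mathrm B}R$.*

*Proof.* If $K_R$ is empty, then $R=\top$. Otherwise $h_R$ is affine on each component of $(0,\infty)\setminus e^{K_R}$. On a bounded component the inequality holds at both endpoints, since both profiles tend to $1$ at zero. Convexity of $h_{R'}$ extends it to the interior. On an unbounded component, $h_R$ is bounded and affine, hence constant, while $h_{R'}$ is nonincreasing. □

*Proof of Theorem 1.* **Part (a).** If $R$ is feasible, then for all $r,t$ and $w>0$,

$$\Delta(e^{r+t})\ge Tg_R(e^{r+t})\ge\mu(N_w(t))\inf_{|s|<w}g_R(e^{r+s}).$$

Divide, take the infimum over $t$, and let $w\downarrow0$. Continuity gives $g_R(e^r)\le u(r)$, and (5) applies.

**Part (b), sufficiency.** Suppose $g_R(e^r)=u(r)$ on $K_R$. By (5) and Lemma 12, $R^\circ\preceq_{\mathrm B}R$. Part (a) then shows that $R=R^\circ$ and that $R$ is universal.

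**Part (b), necessity.** Suppose the equality fails at $r\in K_R$. By (a), we can choose a finite $k$ with $g_R(e^r)<k<u(r)$. Choose $w$ so small that, with $U=(e^{r-w},e^{r+w})$,

$$u_w(r)>k,\qquad\gamma:=k-\sup_Ug_R>0.$$

Since $T\mathbf 1_U(e^{r+t})=\mu(N_w(t))$, the first inequality gives

$$T(k\mathbf 1_U)\le\Delta.\tag{A.1}$$

Because $r\in K_R$, we have $h_R''(U)>0$. The right derivative of $h_R$ at the left end of $U$ is therefore strictly smaller than its left derivative at the right end. Choose $-b$ strictly between them, so that $0<b<1$.

The convex function $h_R(z)+bz$ attains its global minimum $a_0$ at some $z_0\in U$, and it is strictly larger at both endpoints of $U$. By convexity there is $\zeta>0$ with

$$h_R(z)\ge a_0-bz+\zeta\qquad(z\notin U).\tag{A.2}$$

Pick $\epsilon\in(0,1)$ with $\epsilon(1+\gamma)<\zeta$, and put $a=a_0+\epsilon\gamma$. Letting $z\downarrow0$ in (A.2) shows $a<1$. Also

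$$a-bz_0>h_R(z_0)\ge(1-z_0)_+\ge b(1-z_0),$$

so $a>b$. Hence $D=((a,1-a),(b,1-b))$ is a bounded two-output experiment with profile $\max\{h_{\mathrm I}(z),a-bz\}$. It is not dominated by $R$, because $h_D(z_0)>h_R(z_0)$.

We claim that

$$g_D\le(1-\epsilon)g_R+\epsilon k\mathbf 1_U.\tag{A.3}$$

The right side is nonnegative, so it suffices to bound $a-bz-h_{\mathrm I}(z)$. On $U$, this quantity is at most $g_R+\epsilon\gamma\le g_R+\epsilon(k-g_R)$. Off $U$, (A.2) bounds it by $g_R-\zeta+\epsilon\gamma\le g_R-\epsilon\le(1-\epsilon)g_R$. This proves (A.3).

Apply $T$ to (A.3). Feasibility of $R$ and (A.1) give $Tg_D\le\Delta$. Thus $D$ is feasible, and $R$ is not universal.

**Part (c).** If $R^\circ$ is feasible, it is universal by (a). A universal $R$ satisfies the equality in (b), and the sufficiency argument showed that this forces $R=R^\circ$. □

### A.2 Proofs of Corollaries 2 and 3

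**Lemma 13.** *If $C$ is regular, $R\preceq_{\mathrm B}R'$ and $C\otimes R'\preceq_{\mathrm B}C\otimes R$, then $R=R'$.*

*Proof.* The function $f=g_{R'}-g_R$ is continuous and nonnegative, and $Tf\le0$. If $f(y)>0$, then $Tf(ye^c)>0$ for any $c\in K_C$. Hence $f=0$. □

*Proof of Corollary 2.* By Lemma 13, a universal residual at $C\otimes R$ equals $R$. So (ii) implies (i). If $R$ is universal at $B$, the feasible set at $C\otimes R\preceq_{\mathrm B}B$ contains $R$ and is contained in the feasible set at $B$. So (i) implies (ii).

At the cap $C\otimes R$ we have $\Delta=Tg_R$. Splitting this integral into $N_w(t)$ and its complement gives

$$|u_w(r)-g_R(e^r)-\iota_w(r)|\le\sup_{|s|<w}|g_R(e^{r+s})-g_R(e^r)|.$$

The quantity $\iota_w(r)\ge0$ increases as $w$ decreases. Therefore $u(r)=g_R(e^r)+\sup_w\iota_w(r)$, and Theorem 1(b) shows that (ii) is equivalent to (iii). □

*Proof of Corollary 3.* Taking $t=c\in K_C$ in the definition of $u_w$ and letting $w\downarrow0$ gives $u(r)\le\Delta(e^{r+c})/\mu(\{c\})$, with the stated conventions. This proves the formula when $u(r)=\infty$.

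If $u(r)<\infty$, choose $t_n$ with $\mu(N_{1/n}(t_n))>0$ and

$$\Delta(e^{r+t_n})\le(u(r)+1/n)\,\mu(N_{1/n}(t_n)).$$

By compactness, a subsequence converges to some $c\in K_C$. Along it, $\limsup\mu(N_{1/n}(t_n))\le\mu(\{c\})$. Hence

$$\Delta(e^{r+c})\le u(r)\,\mu(\{c\}),\tag{A.4}$$

which proves the formula.

For feasible $R$ and any $c\in K_C$, decompose $\Delta$ into three nonnegative terms:

$$\Delta(e^{r+c})=\mu(\{c\})g_R(e^r)+(h_B-h_{C\otimes R})(e^{r+c})+\int_{c'\ne c}g_R(e^{r+c-c'})\,\mu(dc').$$

By continuity and (2), condition (6) says exactly that the last two terms vanish. If they do, the formula gives $u(r)\le g_R(e^r)$, hence equality. Conversely, if $u(r)=g_R(e^r)$, they vanish at the point $c$ of (A.4). Theorem 1(b) completes the proof. □

### A.3 Proof of Theorem 4

*Proof.* Since $B\ne\top$, the spend is regular. The case $|K_C|=1$ was treated after Theorem 1.

Suppose $|K_C|\ge2$, $E_\eta$ is feasible, and $R$ is universal. Then $g_R(x)\ge\eta\min(1,x)$. Also $R\preceq_{\mathrm B}B\ne\top$, so there is $r\in K_R$.

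Choose $w>0$ and intervals $A_1,A_2$ of positive $\mu$-mass at distance greater than $2w$. Every $N_w(t)$ misses one of them. Since $\min(1,xy)\ge\min(1,x)\min(1,y)$,

$$\int_{|c-t|\ge w}g_R(e^{r+t-c})\,\mu(dc)\ge\kappa\min(1,e^t),\qquad\kappa=\eta\min_i\int_{A_i}\min(1,e^{r-c})\,\mu(dc)>0.$$

By (1), $\mu(N_w(t))\le\min(1,e^{t+w})\le e^w\min(1,e^t)$. Thus $\iota_w(r)\ge\kappa e^{-w}>0$, contradicting Corollary 2.

For the topological claim, note that $Tg_{E_\eta}(x)=\eta\int\min(1,xe^{-c})\,\mu(dc)$. For regular $C$, this integral lies between two positive multiples of $\min(1,x)$. Slack is therefore equivalent to $\inf_x\Delta(x)/\min(1,x)>0$. This condition is open, as is $B\ne\top$.

If $B\ne\top$ and $0<\eta<1$, the cap $B\otimes E_\eta$ has slack and differs from $\top$. Its profile $(1-\eta)h_B+\eta$ is within distance $\eta$ of $h_B$. Finally, $\top$ is the limit of $C\otimes E_\eta$ as $\eta\uparrow1$. This proves density. □

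### A.4 Proof of Theorem 5

*Proof.* If $B=D[\alpha,\beta]$, then (4) and additivity of $\ell^\pm$ show that $D[\alpha-\ell_C^-,\beta-\ell_C^+]$ is universal. Here an infinite endpoint of $B$ is left unchanged.

Suppose $B$ is not of this form. Then $\ell_B^-<0<\ell_B^+$, and $B$ lies strictly below $D[\ell_B^-,\ell_B^+]$. The profile of $D[\alpha,\beta]$ is pointwise continuous in its endpoints. We can therefore choose

$$\ell_B^-<\alpha<0<\beta<\ell_B^+\qquad\text{with}\qquad D[\alpha,\beta]\not\preceq_{\mathrm B}B.$$

By (2), for small $\epsilon>0$ we have $g_B(e^r)>\epsilon$ on $[\alpha-\epsilon,\beta+\epsilon]$.

Let $C$ have atomless loss with $|L_C|\le\epsilon$. For instance, take $Q$ uniform on $[-1,1]$ and $dP/dQ(\omega)=1+\epsilon'\omega$ with small $\epsilon'>0$. Then $g_C\le1-e^{-\epsilon}\le\epsilon$, and $g_C(e^r)=0$ for $|r|\ge\epsilon$. So $C\preceq_{\mathrm B}B$, and $\Delta(e^r)>0$ on $[\alpha-\epsilon,\beta+\epsilon]$.

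Corollary 3 gives $u=\infty$ on $[\alpha,\beta]$, so $D[\alpha,\beta]\preceq_{\mathrm B}R^\circ$ by (5). Hence $R^\circ\not\preceq_{\mathrm B}B$, and $R^\circ$ is infeasible. By Theorem 1(c), this spend has no universal residual. □

### A.5 Proof of Theorem 6

For real $a\ne t$, let $k_{a,t}(c)=|e^{-a}-e^{-c}|$ on the closed interval with endpoints $a$ and $t$, and let it be zero elsewhere.

**Lemma 14.** *Let $t\in\mathbb R$, $a_1,\dots,a_n\ne t$ and $\theta>0$. If disjoint Borel sets $A_1,\dots,A_n$ satisfy*

$$\int_{A_i}k_{a_i,t}\,d\mu>\theta\int k_{a_i,t}\,d\mu\qquad(1\le i\le n),$$

*then $\lambda(C)\le1/(n\theta)$.*

*Proof.* For $a<t$, take $D=D[-\epsilon,t-a]$. The ratio $g_D(z)/g_D(1)$ is at most one, vanishes for $z\le e^{-\epsilon}$, and equals $(e^{t-a}-z)_+/(e^{t-a}-1)$ for $z\ge1$. For $a>t$, take $D=D[t-a,\epsilon]$. The ratio then vanishes for $z\ge e^\epsilon$ and equals $(z-e^{t-a})_+/(1-e^{t-a})$ for $z\le1$.

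In both cases, as $\epsilon\downarrow0$, the function $c\mapsto g_D(e^{t-c})/g_D(1)$ converges pointwise and boundedly to a positive multiple of $k_{a,t}$. So there are requests $R_i$ with

$$\int_{A_i}g_{R_i}(e^{t-c})\,\mu(dc)>\theta\,Tg_{R_i}(e^t).$$

These inequalities force $Tg_{R_i}(e^t)>0$ and are preserved by thinning with positive probability. We may thus assume that $Tg_{R_i}(e^t)$ has the same value $\tau>0$ for every $i$.

Let $B$ have profile $\max_ih_{C\otimes R_i}$. All the $R_i$ are feasible, and $\Delta(e^t)=\tau$. A $\lambda$-residual $R^\star$ has $g_{R^\star}\ge\lambda g_{R_i}$ for all $i$, so

$$\tau\ge Tg_{R^\star}(e^t)\ge\lambda\sum_i\int_{A_i}g_{R_i}(e^{t-c})\,\mu(dc)\ge\lambda n\theta\tau.\qquad\square$$

*Proof of Theorem 6.* **Lower bound.** If $m=0$, then $\top$ is universal at the only cap. If $\mu=\sum_{i=1}^mp_i\delta_{c_i}$, then (5) and Corollary 3 give $p_i\,g_{R^\circ}(xe^{-c_i})\le\Delta(x)$ for each $i$. Hence $Tg_{R^\circ}\le m\Delta$, and $\frac1m\cdot R^\circ$ is feasible. It is a $\frac1m$-residual by Theorem 1(a).

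**At least two values.** Choose $a_1<c_1<t<c_2<a_2$ with $c_1,c_2\in K_C$ and $\mu(\{t\})=0$. Lemma 14 applies with $A_1=(-\infty,t)$, $A_2=(t,\infty)$ and any $\theta\in(0,1)$. So $\lambda(C)\le1/2$.

**Infinitely many values.** The set $K_C$ contains a strictly monotone sequence, with limit $c_*\in[-\infty,\infty]$. For each term $a$, let $J(a)$ be the $\mu$-integral of $|e^{-a}-e^{-c}|$ over the open interval between $a$ and $c_*$. It is positive because that interval meets $K_C$, and it is finite by (1).

Fix $n$. By monotone convergence, we can choose successively later terms $a_1,\dots,a_{n+1}$ so that the open interval $A_i$ between $a_i$ and $a_{i+1}$ carries more than half of $J(a_i)$. Put $t=a_{n+1}$. Since $\int k_{a_i,t}\,d\mu\le J(a_i)$, Lemma 14 gives $\lambda(C)\le2/n$. Hence $\lambda(C)=0$.

**Sharpness.** Take $\mu=\sum_{i=1}^mq^i\delta_i$ with $0<q\le1/2$, which satisfies (1). Put $t=m$, $a_i=i-1$ and $A_i=\{i\}$. As $q\downarrow0$, the share of $\int k_{a_i,t}\,d\mu$ carried by $A_i$ tends to one. Lemma 14 and the lower bound give $\lambda(C)\to1/m$. □

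### A.6 Proofs of Theorem 7 and Proposition 8

**Lemma 15.** *Let $C$ be regular and suppose (7) holds. If some $r\in K_R$ satisfies $[r-W,r+W]\subset(\ell_R^-,\ell_R^+)$, then $C\otimes R$ has no universal residual.*

*Proof.* By (7) and (2), $\iota_w(r)\ge\kappa\min_{|s|\le W}g_R(e^{r+s})>0$. Apply Corollary 2. □

*Proof of Theorem 7.* Suppose $\mu$ is spread. The request $R_2=\frac12\cdot D[-2W,2W]$ has three outputs, with losses $-2W$, $0$ and $2W$. Lemma 15 with $r=0$ shows that $C\otimes R_2$ has no universal residual. Theorem 1(b) supplies a bounded two-output $R_1\not\preceq_{\mathrm B}R_2$ that is feasible at this cap. Lemma 13 excludes $R_2\preceq_{\mathrm B}R_1$.

Suppose $\mu$ is not spread. Let $R$ be bounded, $r\in K_R$ and $w>0$, and take $W>\max\{w,\ell_R^+-\ell_R^-\}$. By (2) and $g_R\le1$, the integral defining $\iota_w(r)$ is at most $\mu\{c:w\le|c-t|\le W\}$. Since (7) fails for every $\kappa>0$, we get $\iota_w(r)=0$. By Corollary 2, $R$ is universal at $C\otimes R$. In particular, no pair as in the theorem exists. □

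*Proof of Proposition 8.* Write $S(t)=\{c:w\le|c-t|\le W\}$.

**(a)** Choose $w>0$ and bounded intervals $A_1,A_2$ of positive mass at distance greater than $2w$. Take $W\ge3w$ so large that $A_1\cup A_2\subseteq[t-W,t+W]$ whenever $|t|\le N+3w$. For these $t$, the set $S(t)$ contains some $A_i$, while $\mu(N_w(t))\le1$.

For other $t$, shift $N_w(t)$ by $2w$ toward the origin. The shifted interval lies in $S(t)$ and in the same tail, so its mass is at least that of $N_w(t)$. Thus (7) holds with $\kappa=\min_i\mu(A_i)$. This argument applies to any subprobability measure.

**(b)** Integrate (7) at $t-s$ against the other factor in the variable $s$.

**(c)** By the Lévy–Khintchine representation, a nondegenerate infinitely divisible law has a convolution factor of one of two kinds. It is either a nondegenerate Gaussian, or a compound Poisson law with some rate $\Lambda>0$ and jumps in a set $\{a\le|\xi|\le b\}$ with $0<a<b<\infty$. By (b) it suffices to treat this factor, and the Gaussian case follows from (a).

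Let $Y$ be compound Poisson, let $Y_j$ be the sum of the first $j$ jumps, and let $\pi_j=e^{-\Lambda}\Lambda^j/j!$. Put $w=a/2$ and $W=b+w$. If $Y_j\in N_w(t)$, then $Y_{j+1}\in S(t)$, and also $Y_{j-1}\in S(t)$ when $j\ge1$. Since $\pi_0=\pi_1/\Lambda$ and $\pi_j\le\Lambda\pi_{j-1}$,

$$\Pr(Y\in N_w(t))\le\frac{\pi_1}\Lambda\Pr(Y_1\in S(t))+\Lambda\sum_{j\ge1}\pi_{j-1}\Pr(Y_{j-1}\in S(t))\le\Big(\frac1\Lambda+\Lambda\Big)\Pr(Y\in S(t)).$$

This is (7).

**A smooth law that is not spread.** Let $\varphi$ be a smooth probability density supported in $(-1,1)$, and set

$$f(c)=e^{-c^2}+\sum_{n\ge1}2^{-n}\,n\,\varphi\big(n(c-n^2)\big).$$

This function is smooth and positive, and both $f$ and $e^{-c}f$ are integrable. Fix $0<w<W$. For large $n$, the window $N_w(n^2)$ contains the $n$th bump and has mass at least $2^{-n}$. The set $S(n^2)$ meets no bump and has mass at most $2We^{-(n^2-W)^2}$. So (7) fails for every $\kappa>0$.

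This failure is unaffected by multiplying $f$ by a constant or translating it. These two operations can make both quantities in (1) equal to one, which gives mutually absolutely continuous laws. □

### A.7 Proof of Theorem 9

*Proof.* If every $C_t$ has one finite loss value, then each pair $(C_s,C_t)$ has a universal residual. By Corollary 2 it is $C_{t-s}$, so (a) holds.

Otherwise, write $\mu_t=\mu_{C_t}$. These measures are nonzero and satisfy $\mu_{s+t}=\mu_s*\mu_t$. Some $\mu_\tau$ with $\tau>0$ has at least two support points, and so does every $\mu_{\tau/n}$. Each $\mu_s$ with $s>0$ has some $\mu_{\tau/n}$ as a convolution factor. Its normalization is therefore nondegenerate and infinitely divisible.

By Proposition 8(c), each such $\mu_s$ is spread. Its support is also unbounded, because the Gaussian or compound Poisson factor in that proof has unbounded support.

Fix $0<s<t$, let $W$ be the constant in (7) for $\mu_s$, and put $R=C_{t-s}$. If $K_R$ is unbounded above, choose $r\in K_R$ with $r>W$. Then $[r-W,r+W]\subset(0,\infty)\subseteq(\ell_R^-,\ell_R^+)$. If $K_R$ is unbounded below, choose $r<-W$ instead. Lemma 15 shows that $C_t=C_s\otimes R$ has no universal residual, so (b) holds. □

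### A.8 Proof of Theorem 10

Put $\psi_\sigma(t)=(t-\sigma^2/2)^2/(2\sigma^2)$. The value $g_{G_\sigma}(e^t)$ is the integral of $|1-e^{t-c}|$ against the loss law, over $c>t$ when $t\ge0$ and over $c<t$ when $t\le0$. Substituting $v=|c-t|$ gives

$$g_{G_\sigma}(e^t)=\frac{e^{-\psi_\sigma(t)}}{\sigma\sqrt{2\pi}}\int_0^\infty2\sinh(v/2)\,e^{-v|t|/\sigma^2-v^2/(2\sigma^2)}\,dv.$$

The integral is positive, continuous in $t$, and asymptotic to $\sigma^4/t^2$ as $|t|\to\infty$. With constants depending only on $\sigma$,

$$g_{G_\sigma}(e^t)\asymp(1+|t|)^{-2}e^{-\psi_\sigma(t)}\qquad(t\in\mathbb R).\tag{A.5}$$

*Proof of Theorem 10.* Every window has positive $\mu$-mass. If $\Delta$ has a zero, then $u\equiv0$ and $R^\circ=\mathrm I$, which is feasible. Assume from now on that $\Delta>0$.

Uniformly for $s$ in a bounded set, $\psi_\sigma(t-s)=\psi_\sigma(t)-st/\sigma^2+O(1)$. For fixed $r$ and $w$, integration over $s\in N_w(r)$ gives

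$$\log\mu(N_w(t-r))=-\psi_\sigma(t)+\frac{rt+w|t|}{\sigma^2}+o(|t|)\qquad(|t|\to\infty).$$

Combining this with (A.5),

$$\liminf\frac{\sigma^2}{|t|}\log\frac{g_B(e^t)}{\mu(N_w(t-r))}=\begin{cases}\beta-r-w,&t\to\infty,\\ r-\alpha-w,&t\to-\infty.\end{cases}\tag{A.6}$$

If $r\notin(\alpha,\beta)$, one of these limits is negative for every $w>0$. Since $\Delta\le g_B$, we get $u(r)=0$. In particular, if $\alpha=0$ or $\beta=0$, then $u(0)=0$ and $R^\circ=\mathrm I=D[\alpha,\beta]$.

Now let $\alpha<0<\beta$ and $r\in(\alpha,\beta)$. Then $g_B/g_C\to\infty$ in both tails, so $\Delta\sim g_B$ there. Fix $0<w_0<\min\{\beta-r,r-\alpha\}$. By (A.6), the ratio $\Delta(e^t)/\mu(N_w(t-r))$ tends to infinity as $|t|\to\infty$ when $w=w_0$, and hence uniformly in $w\le w_0$.

On any compact set of $t$, the numerator is bounded away from zero and the denominator is $O(w)$. Thus $u(r)=\infty$. By (2), (4) and (5), $R^\circ=D[\alpha,\beta]$.

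It remains to show that every $R=D[\alpha',\beta']$ occurs as a residual. We check Corollary 2(iii), which is trivial for $R=\mathrm I$. Otherwise $K_R$ consists of the finite endpoints. At $r=\beta'$, the integrand vanishes for $c\le t$. The ratio is then at most $\mu([t+w,\infty))/\mu(N_w(t))$, which tends to zero as $t\to\infty$. At $r=\alpha'$, it is at most $\mu((-\infty,t-w])/\mu(N_w(t))$, which tends to zero as $t\to-\infty$. □

### A.9 Proof of Theorem 11

*Proof.* All implied constants depend only on $\sigma$ and $\nu$. We have $\Delta=Tg_{G_\rho}>0$. Since also $\Delta=g_{G_\nu}-g_{G_\sigma}$ and $\sigma<\nu$, (A.5) gives

$$\Delta(e^t)\asymp(1+|t|)^{-2}e^{-\psi_\nu(t)}\qquad(t\in\mathbb R).$$

For $s\ge1$ and $0<\epsilon\le1/2$, put $a=\epsilon e^{-\psi_\rho(s)}$ and

$$D_s=\big((a,1-a),\ (ae^{-s},1-ae^{-s})\big).$$

Then $g_{D_s}(z)\le a(1-ze^{-s})_+$, with equality for $z\ge1$, and $g_{D_s}(z)=0$ for $z\le1/2$. We show that $Tg_{D_s}(e^t)\lesssim\epsilon\,\Delta(e^t)$, uniformly in $s$ and $t$.

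**Case $t\le0$.** Since $\sigma<\nu$,

$$Tg_{D_s}(e^t)\le\epsilon\,\mu((-\infty,t+\log2])\lesssim\epsilon\,\Delta(e^t).$$

**Case $0\le t\le s$.** Here $\psi_\nu(t)\le s^2/(2\nu^2)+\nu^2/8$. Since $\rho<\nu$,

$$Tg_{D_s}(e^t)\le\epsilon e^{-\psi_\rho(s)}\lesssim\epsilon(1+s)^{-2}e^{-s^2/(2\nu^2)}\lesssim\epsilon\,\Delta(e^t).$$

**Case $t\ge s$.** By (A.5),

$$Tg_{D_s}(e^t)\le a\,g_{G_\sigma}(e^{t-s})\lesssim\epsilon(1+t-s)^{-2}e^{-\psi_\sigma(t-s)-\psi_\rho(s)}.$$

With $\xi=s-\rho^2t/\nu^2$, completing the square gives

$$\psi_\sigma(t-s)+\psi_\rho(s)=\psi_\nu(t)+\frac{\nu^2\xi^2}{2\sigma^2\rho^2}.$$

Also $\sigma^2t/\nu^2=(t-s)+\xi$, so $1+t\lesssim(1+t-s)(1+|\xi|)$. The Gaussian factor in $\xi$ absorbs $(1+|\xi|)^2$, and the bound follows.

We can therefore fix $\epsilon$ so that every $D_s$ with $s\geq1$ is feasible. For $r\ge1$, take $s=r+1/r$. Then $\psi_\rho(s)=\psi_\rho(r)+O(1)$, so (A.5) gives

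$$g_{D_s}(e^r)=\epsilon e^{-\psi_\rho(s)}(1-e^{-1/r})\gtrsim r^{-1}e^{-\psi_\rho(r)}\gtrsim r\,g_{G_\rho}(e^r).$$

Profiles and excess profiles agree at $e^r$, so this is the first claim.

Finally, let $R^\star$ be a $\lambda$-residual with $\lambda>0$. By the first claim, there is $r_0$ such that $g_{R^\star}(e^r)\ge2g_{G_\rho}(e^r)$ for all $r\ge r_0$. Therefore

$$Tg_{R^\star}(e^t)\ge2\Delta(e^t)-2\mu((t-r_0,\infty)).$$

Since $\sigma<\nu$, the last term is $o(\Delta(e^t))$ as $t\to\infty$. So $Tg_{R^\star}(e^t)>\Delta(e^t)$ for large $t$, contradicting the feasibility of $R^\star$. □
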